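\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Crowding-Distance Selection Can Confine\\ Improved Front Steepest Descent to a Cantor Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Improved Front Steepest Descent aims to span the Pareto front by exploring from every point of its list. In practice, only points selected by crowding distance are used. We show that, in exact arithmetic, this selection can leave permanent holes on pairs of strongly convex quadratics, from starting sets for which the method without selection spans the front. On the JOS problem with three variables and default parameters, starting from two explicit Pareto points and selecting any top fraction $0<p\le 1/6$ of the list, the iterates converge to the middle-thirds Cantor set. For every rule that uses a fixed threshold, a fixed number of points or a fixed fraction below one half, a suitable problem and starting set make the method miss all but an arbitrarily small part of the front. For small fixed thresholds, holes whose width does not depend on the threshold also occur with arbitrarily short stepsizes, from open sets of Pareto optimal starting lists.
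\end{abstract}

\noindent\textbf{Mathematics Subject Classification:} 90C29 $\cdot$ 90C30 $\cdot$ 28A80

\section{Introduction}

We consider the unconstrained bi-objective problem
\begin{equation}\label{eq:prob}
\min_{x\in\mathbb{R}^n}\;F(x)=(f_1(x),f_2(x))^T,
\end{equation}
with continuously differentiable objectives, and the task of approximating its whole Pareto front.

\emph{Front descent methods} apply multi-objective steepest descent steps \cite{FS} to a list of nondominated points. Lapucci and Mansueto \cite{LM} observed that the method of \cite{CLLS} may leave large holes, because with two objectives it explores only from the two ends of the list. Their \emph{Improved Front Steepest Descent} (\texttt{IFSD}) lets every point explore. They prove that limit points of linked sequences are Pareto stationary, and their experiments indicate that the front is spanned from any starting set. Stationarity guarantees for the whole list were later obtained for the more general Front Descent framework \cite{LMP}.

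Exploring from every point makes the list grow very quickly. The implementation in \cite{LM} therefore uses the \emph{crowding distance} \cite{Deb} to decide which points explore, and so does the later work \cite{Man}. With two objectives the device looks safe: a point bordering a hole has a large crowding distance, and it has a search direction pointing into the hole. To our knowledge, its effect on front descent has not been analyzed.

Here we show that the guarantee of \cite{LM} cannot be strengthened from stationarity to coverage under several natural forms of this selection. The exact condition is not spelled out in \cite{LM}, so we treat fixed thresholds, fixed numbers of points and fixed fractions of the list. Crowding distances are computed at the beginning of each iteration, and arithmetic is exact. We obtain the following results.
\begin{itemize}
\item On the JOS problem with $n=3$ and the line search parameters of \cite{LM}, started from two explicit Pareto points, selecting any top fraction $0<p\le1/6$ makes the lists converge to the middle-thirds Cantor set (Theorem \ref{th:jos}). On a strongly convex variant tailored to the initial stepsize, the same happens from every sufficiently distant single starting point, if the subsets of objectives are visited in their natural order (Corollary \ref{cor:far}).
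\item For every fixed threshold, fixed number of points or fixed fraction below $1/2$, there are two quadratics and a starting set for which the lists never leave arbitrarily small neighborhoods of the two ends of the front (Theorem \ref{th:all}).
\item For small fixed thresholds, permanent holes of width independent of the threshold occur with arbitrarily short initial stepsizes, and on JOS with $n=5$. They arise from open sets of Pareto optimal starting lists (Theorem \ref{th:short}).
\end{itemize}
In all these cases, \texttt{IFSD} without selection converges to the whole front from the same starting set.

The closest earlier results concern evolutionary algorithms. Zheng and Doerr showed that the crowding distance misjudges isolation when there are three or more objectives \cite{ZDmany}, and that with two objectives gaps appear when many points are deleted without updating it \cite{ZDapprox}. Covantes Osuna et al.\ \cite{CGNS} studied parent selection by crowding distance on discrete bi-objective problems, proving speed-ups and also stagnation for very greedy schemes. Our mechanism is different. There are only two objectives, no Pareto point is ever deleted, and every search adds a new Pareto point. In Theorems \ref{th:jos} and \ref{th:short}, both points bordering the main hole are even selected at every iteration. The failure comes from the interaction between selection and backtracking.

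Section \ref{sec:alg} describes the algorithm, the selection rules and this interaction. Section \ref{sec:cantor} contains the Cantor set constructions, and Section \ref{sec:short} deals with short stepsizes. Section \ref{sec:concl} discusses what remains open.

\section{The \texttt{IFSD} algorithm with selection}\label{sec:alg}

A point $x$ \emph{dominates} $y$ if $F(x)\le F(y)$ componentwise and $F(x)\ne F(y)$. For a nonempty $I\subseteq\{1,2\}$, let $v^I(x)$ and $\theta^I(x)$ be the minimizer and the optimal value of
\[
\min_{d\in\mathbb{R}^n}\ \max_{j\in I}\ \nabla f_j(x)^Td+\tfrac12\|d\|^2 .
\]
We omit the superscript when $I=\{1,2\}$. Pareto optimal points satisfy $\theta(x)=0$.

Algorithm \ref{alg} is \cite[Algorithm 3]{LM} with the set $E^k$ of exploring points made explicit; the choice $E^k=X^k$ gives the method without selection. To \emph{insert} a point means to add it to $\hat X$ and to delete the points that it dominates.

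\begin{algorithm}[ht]
\caption{\texttt{IFSD} with selection}\label{alg}
Input: a finite nonempty set $X^0$ of mutually nondominated points, $\alpha_0>0$, $\delta,\gamma\in(0,1)$\\
\For{$k=0,1,\ldots$}{
Select $E^k\subseteq X^k$ and set $\hat X=X^k$\\
\ForAll{$x\in X^k$ that still belong to $\hat X$}{
If $\theta(x)=0$, set $z=x$. Otherwise set $z=x+\alpha v(x)$, with the largest $\alpha\in\{\alpha_0\delta^h\}_{h\ge0}$ such that $F(z)\le F(x)+\mathbf{1}\gamma\alpha\theta(x)$\\
Insert $z$\\
\If{$x\in E^k$}{
\ForAll{$I$ with $\theta^I(z)<0$, as long as $z\in\hat X$}{
Insert $z'=z+\alpha v^I(z)$, with the largest $\alpha\in\{\alpha_0\delta^h\}_{h\ge0}$ such that for every $y\in\hat X$ some $j$ has $f_j(z')<f_j(y)$
}}}
$X^{k+1}=\hat X$
}
\end{algorithm}

Sort $X^k$ by $f_1$. The first and last points, called \emph{extreme}, have crowding distance $c=+\infty$. Any other point $x$, with neighbors $x^-$ and $x^+$, has
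\[
c(x)=\sum_{j=1}^2\frac{|f_j(x^+)-f_j(x^-)|}{\max_{X^k}f_j-\min_{X^k}f_j}.
\]

\begin{definition}\label{def:rules}
All the following rules select the extreme points. Let $M\ge1$ be the number of other points in $X^k$.
\begin{itemize}
\item The \emph{threshold rule} with parameter $\tau>0$ sets $E^k=\{x\mid c(x)\ge\tau\}$.
\item A \emph{rank rule} is given by integers $1\le R(M)\le M$. If $\tau_k$ is the $R(M)$-th largest finite crowding distance, it selects a set with $\{c>\tau_k\}\subseteq E^k\subseteq\{c\ge\tau_k\}$ and $|E^k|\ge R(M)+2$. It has \emph{slope} $p$ if
\[
0\le R(M')-R(M)\le p(M'-M)+1
\]
whenever $M'\ge M$ and $M$ is sufficiently large.
\item The \emph{top-$p$ rule} is the rank rule with $R(M)=1+\lfloor p(M-1)\rfloor$ and $E^k=\{c\ge\tau_k\}$.
\end{itemize}
\end{definition}

A fixed number of exploring points corresponds to slope $0$. The top-$p$ rule has slope $p$. It amounts to comparing $c(x)$ with the linearly interpolated $(1-p)$-quantile of the finite crowding distances; a quantile test serves a similar purpose in \cite{LMS}.

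\subsection{Dynamics on the Pareto set}

Except in Corollary \ref{cor:far}, our objectives are
\begin{equation}\label{eq:quad}
f_i(x)=\frac{\mu_i}{2}\|x-\bar x_i\|^2,\qquad \bar x_1\ne\bar x_2,\qquad s_i:=\alpha_0\mu_i\in(0,1),\qquad \rho_i:=1-s_i .
\end{equation}
The JOS problem \cite{JOS} is the case $\mu_1=\mu_2=2/n$, $\bar x_1=0$, $\bar x_2=(2,\ldots,2)^T$. The Pareto set is the segment of points $\bar x_1+t(\bar x_2-\bar x_1)$, $t\in[0,1]$, which we identify with $[0,1]$. On it, $f_1$ and $f_2$ are positive multiples of $t^2$ and $(1-t)^2$. A step of size $\alpha_0\delta^h$ along $v^{\{i\}}=-\nabla f_i$ acts as
\[
\varphi_{1,h}(t)=t-\delta^hs_1t,\qquad \varphi_{2,h}(t)=t+\delta^hs_2(1-t).
\]
We write $\varphi_i=\varphi_{i,0}$ for the full steps. The \emph{width} of a non-extreme list point is $\omega(t)=t^+-t^-$. Convergence of sets is always meant in the Hausdorff distance.

\begin{lemma}\label{lem:dyn}
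Consider \eqref{eq:quad} with $X^0\subset(0,1)$.
\begin{itemize}
\item[(a)] For each $t\in E^k$ and $i=1,2$, iteration $k$ adds the point $\varphi_{i,h}(t)$, where $h$ is the least index for which this point is not yet in the list. Nothing else is added and nothing is deleted. In particular, $|X^{k+1}|=|X^k|+2|E^k|$.
\item[(b)] If $\min X^k+\max X^k=1$, then $c/\omega$ is the same at all non-extreme points. If $\min X^k\le1/4$ and $\max X^k\ge3/4$, then $2\omega\le c\le4\omega$ at these points.
\end{itemize}
\end{lemma}
\begin{proof}
On $(0,1)$ we have $\theta=0$ and $\theta^{\{i\}}<0$, and all trial points lie in $(0,1)$. Since $f_1$ is strictly increasing and $f_2$ strictly decreasing there, a trial point dominates no list point, and it is accepted exactly when it differs from all of them. This gives (a).

For (b), let $\ell=\min X^k$ and $r=\max X^k$. Then
\[
c(t)=\omega(t)\left(\frac{t^++t^-}{r^2-\ell^2}+\frac{2-t^+-t^-}{(1-\ell)^2-(1-r)^2}\right).
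\]
The numerators are positive and add up to $2$. The denominators are equal in the first case, and they lie in $[1/2,1]$ in the second.
\end{proof}

The next result shows that the holes constructed in this paper are caused by the selection.

\begin{proposition}\label{prop:fair}
Consider \eqref{eq:quad} with $X^0\subset(0,1)$. If every list point is selected infinitely often, in particular if $E^k=X^k$ for all $k$, then $X^k\to[0,1]$.
\end{proposition}
\begin{proof}
The increasing sets $X^k$ converge to the closure $K$ of their union. Fix $h$ with $\delta^hs_i\le1/2$ for both $i$. After $h+1$ selections of $t$, the points $\varphi_{i,h}(t)$ are in the list, so $\varphi_{i,h}(K)\subseteq K$. The images of $[0,1]$ under these two maps cover $[0,1]$. Hence $D=\max_{t\in[0,1]}\operatorname{dist}(t,K)$ satisfies $D\le\max_i(1-\delta^hs_i)\,D$, and $D=0$.
\end{proof}

\subsection{Selected points may never enter the hole that they border}

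By Lemma \ref{lem:dyn}, a point takes a short step only when the results of all its longer steps are already in the list. A point bordering a hole may thus need several selections before it stops jumping over the hole. In the meantime, a search from elsewhere may land just in front of it. The new point then takes over the large crowding distance, and its line search starts again from $\alpha_0$.

Table \ref{tab:first} shows this on JOS with $n=3$ and $\alpha_0=1$, where $\varphi_1(t)=t/3$ and $\varphi_2(t)=(2+t)/3$. The central hole shrinks at every iteration, but only towards $(1/3,2/3)$.

\begin{table}[ht]
\centering
\begin{tabular}{cl}
\toprule
$k$ & $12\cdot3^k\,X^k$\\
\midrule
0 & \textbf{1}, \textbf{11}\\
1 & \textbf{1}, 3, \textbf{11}, \textbf{25}, 33, \textbf{35}\\
2 & \textbf{1}, 3, 9, 11, 25, 33, \textbf{35}, \textbf{73}, 75, 83, 97, 99, 105, \textbf{107}\\
\bottomrule
\end{tabular}
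\caption{The first lists under the top-$0.05$ rule. Selected points are in bold.}\label{tab:first}
\end{table}

When a fixed fraction is selected, the number of exploring points grows exponentially and the cutoff $\tau_k$ tends to zero. We therefore have to show that the replacement continues at all scales, and that no replaced point is ever selected again.

\section{Confinement to a Cantor set}\label{sec:cantor}

In this section $g:=1-\rho_1-\rho_2>0$. We use the standard description of self-similar sets \cite{Hut}. For a word $w=w_1\cdots w_d$ over $\{1,2\}$, possibly empty, put $\varphi_w=\varphi_{w_1}\circ\cdots\circ\varphi_{w_d}$. Define the \emph{cell} and the \emph{gap} of depth $d$
\[
J_w=\varphi_w([0,1]),\qquad G_w=\varphi_w\big((\rho_1,1-\rho_2)\big).
\]
Then $J_w$ is the disjoint union of $J_{w1}$, $G_w$ and $J_{w2}$, and $|G_w|=g|J_w|$. Removing all gaps from $[0,1]$ leaves a Cantor set $C=\varphi_1(C)\cup\varphi_2(C)$ of measure zero.

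Let $\xi_1,\xi_2$ solve $\xi_1=\varphi_1(\xi_2)$ and $\xi_2=\varphi_2(\xi_1)$, and put $u_i=\varphi_i(\xi_i)$. These four points lie in $C$, and
\[
0<u_1<\xi_1<\xi_2<u_2<1 .
\]
Set $Y_d=\{\varphi_w(u_i)\mid |w|=d,\ i=1,2\}\subset C$ and $Y_{\le d}=Y_0\cup\cdots\cup Y_d$.

If $e$ is an endpoint of a cell $J_w$ of depth $d$, its \emph{marker} $y_d(e)\in Y_d$ is $\varphi_w(u_1)$ for the left endpoint and $\varphi_w(u_2)$ for the right one. Such an $e$ is also an endpoint of exactly one cell of each greater depth, so it has a marker at all these depths. By construction,
\begin{equation}\label{eq:marker}
\varphi_i(y_d(e))=y_{d+1}(\varphi_i(e)).
\end{equation}

\begin{lemma}\label{lem:gen}
The sets $Y_d$ are pairwise disjoint. If $|w|=d$, then $Y_{\le d}\cap J_w\subseteq\varphi_w(\{u_1,\xi_1,\xi_2,u_2\})$.
\end{lemma}
\begin{proof}
Let $T:C\to C$ be equal to $\varphi_i^{-1}$ on $C\cap J_i$. It maps $u_i$ to $\xi_i$ and exchanges $\xi_1$ and $\xi_2$. Thus $T^d$ maps $Y_d$ into $\{u_1,u_2\}$, and it maps $Y_j$ into $\{\xi_1,\xi_2\}$ for $j<d$. This proves the first claim. The second follows because $T^d=\varphi_w^{-1}$ on $C\cap J_w$.
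\end{proof}

\begin{lemma}\label{lem:step}
If $X^k\subseteq Y_{\le d}$ and $E^k\subseteq Y_d$, then $X^{k+1}=X^k\cup\varphi_1(E^k)\cup\varphi_2(E^k)\subseteq Y_{\le d+1}$.
\end{lemma}
\begin{proof}
The maps $\varphi_1,\varphi_2$ are injective and have disjoint images on $[0,1]$, so the points $\varphi_i(t)$, $t\in E^k$, are pairwise distinct. They lie in $Y_{d+1}$, hence not in $X^k$. By Lemma \ref{lem:dyn}(a), every full step is accepted.
\end{proof}

\begin{lemma}\label{lem:width}
Let $W$ be a finite set of words closed under taking prefixes. Remove the gaps $G_w$, $w\in W$, from $[0,1]$. Let $L$ be the set of endpoints of the remaining cells, and let these cells have length at most $\lambda$. Suppose that $y_d$ is defined on $L$ and that $y_d(L)\subseteq X^k\subseteq Y_{\le d}$. Then:
\begin{itemize}
\item[(a)] the extreme points of $X^k$ are $y_d(0)$ and $y_d(1)$;
\item[(b)] if $e$ is an endpoint of $G_w$, $w\in W$, then one neighbor of $y_d(e)$ is the marker of the other endpoint of $G_w$, and $|G_w|<\omega(y_d(e))<|G_w|+2\lambda$;
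\item[(c)] every point of $X^k\setminus y_d(L)$ has width less than $\lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
The remaining cells cover $C$, and hence $X^k$. In each of them, the markers of the two endpoints are distinct interior points. By Lemma \ref{lem:gen}, they are the first and the last list point of that cell. This gives (a). Any other point has both neighbors in its own cell, which gives (c). In (b), one neighbor lies in the same cell as $y_d(e)$, and the other is the nearest list point of the cell across $G_w$.
\end{proof}

Theorems \ref{th:jos} and \ref{th:all} use only full steps. They therefore hold for all $\delta$ and $\gamma$, and for any order of the two inner loops of Algorithm \ref{alg}.

\subsection{The JOS problem}

\begin{theorem}\label{th:jos}
Consider \eqref{eq:quad} with $\rho_1=\rho_2=\rho\le1/3$. Let $X^0=\{u,1-u\}$ with $u=\rho^2/(1+\rho)$, and use the top-$p$ rule with $0<p\le1/6$. Then $X^k\subset C$ for all $k$, and $X^k\to C$.

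In particular, on JOS with $n=3$ and $\alpha_0=1$, started from $\frac16(1,1,1)^T$ and $\frac{11}6(1,1,1)^T$, the lists converge to the middle-thirds Cantor subset of the Pareto segment.
\end{theorem}
\begin{proof}
Here $\xi_1=\rho/(1+\rho)$, $u_1=u$ and $u_2=1-u$, so $X^0=Y_0$. Let $L_j$ be the set of the $2^{j+1}$ endpoints of the cells of depth $j$. We have $L_j\subset L_{j+1}=\varphi_1(L_j)\cup\varphi_2(L_j)$.

Define two integer sequences by $M_0=0$ and
\[
j_k=\min\{j\ge0\mid p(M_k-1)<2^{j+1}-2\},\qquad M_{k+1}=M_k+2^{j_k+2}.
\]
Then $j_0=0$, $j_1=1$, and $j_k$ is nondecreasing and unbounded. Put $j=j_k$. Since $p\le1/6$,
\[
p(M_{k+1}-1)<2^{j+1}-2+\tfrac16\,2^{j+2}<2^{j+2}-2,
\]
so $j_{k+1}\le j+1$. Consequently $M_{k+2}\le M_k+12\cdot2^j$, which gives $p(M_{k+2}-1)<2^{j+2}-2$. We have shown that
\begin{equation}\label{eq:slow}
j_{k+1}\le j_{k+2}\le j_k+1 .
\end{equation}

We now prove by induction that $E^k=y_k(L_{j_k})$. For $k=0$, both list points are extreme and the claim holds. Let $k\ge1$ and $j=j_k\ge1$. By the induction hypothesis, Lemma \ref{lem:step} and \eqref{eq:marker},
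\begin{equation}\label{eq:list}
X^k=Y_0\cup\bigcup_{i<k}y_{i+1}(L_{j_i+1})\subseteq Y_{\le k},\qquad |X^k|=M_k+2 .
\end{equation}
This set is symmetric about $1/2$. By Lemma \ref{lem:dyn}(b), we may rank its points by width.

By \eqref{eq:slow} and \eqref{eq:list}, $y_k(L_j)\subseteq X^k$. Apply Lemma \ref{lem:width} to the words of length less than $j$, with $\lambda=\rho^j$. Each removed gap has length at least $(1-2\rho)\rho^{j-1}\ge\rho^j$. Hence the $2^{j+1}-2$ non-extreme points of $y_k(L_j)$ are strictly wider than all other non-extreme points.

Next we show that, among these points, the $2^j$ markers of the gaps of depth $j-1$ are tied for the smallest width. For $k=1$ this follows from symmetry. For $k\ge2$, \eqref{eq:slow} and \eqref{eq:list} also give $y_{k-1}(L_j)\subseteq X^k$. Let $e\in L_j$ be an endpoint of a removed gap $G$, and let $J_w$ be the cell of depth $k$ with endpoint $e$. We have $y_k(e)=\varphi_w(u_i)$ and $y_{k-1}(e)=\varphi_w(\xi_i)$ for the same $i$. By Lemma \ref{lem:gen}, these two points are neighbors in $X^k$. The other neighbor of $y_k(e)$ is the marker across $G$. A marker of depth $d$ is at distance $\rho^du$ from its endpoint, so
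\[
\omega(y_k(e))=|G|+(\rho^k+\rho^{k-1})u .
\]
This proves the assertion about ties.

The tied points thus occupy the ranks $2^j-1,\ldots,2^{j+1}-2$. By the definition of $j_k$, the number $R(M_k)=1+\lfloor p(M_k-1)\rfloor$ lies in this range. The rule accepts ties, so $E^k=y_k(L_j)$, and the induction is complete.

Finally, $X^k$ is contained in $C$ and meets every cell of depth $j_k$. Its Hausdorff distance from $C$ is therefore at most $\rho^{j_k}$, which tends to zero.
\end{proof}

The two starting points above are special. If the objectives are changed outside the Pareto set, the algorithm can be led to these points by its own first iteration.

\begin{corollary}\label{cor:far}
For every $\alpha_0>0$ there are strongly convex $f_1,f_2:\mathbb{R}\to\mathbb{R}$, with Lipschitz derivatives and Pareto set $[0,1]$, that have the following property. Let the subsets be visited in the order $\{1\},\{2\},\{1,2\}$, and let $X^0=\{x_0\}$ with $|x_0|$ sufficiently large, depending on $\gamma$. Under any top-$p$ rule with $0<p\le1/6$, the lists converge to the middle-thirds Cantor set. Without selection, they converge to $[0,1]$.
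\end{corollary}
\begin{proof}
Let $\psi_1,\psi_2$ be equal to $3/2$ outside $[-3,3]$, and let them interpolate linearly the values
\[
\begin{array}{c|ccccc}
x&-3&0&1&3/2&3\\\hline
\psi_1(x)&3/2&0&1/3&1/12&3/2\\
\psi_2(x)&3/2&2/3&1&11/12&3/2
\end{array}
\]
Define $f_i$ by $\alpha_0f_i'(x)=x-\psi_i(x)$ and $f_1(0)=f_2(1)=0$. All slopes of the $\psi_i$ lie in $[-1/2,17/18]$, so the $f_i$ are strongly convex with Lipschitz derivatives. On $[0,1]$ they coincide with \eqref{eq:quad} for $\bar x_1=0$, $\bar x_2=1$ and $\rho_1=\rho_2=1/3$.

On each component of $\{|x|\ge3\}$, both objectives differ by constants from $Q(x)=(x-3/2)^2/(2\alpha_0)$. There we have $x+\alpha_0v(x)=3/2$ and $\alpha_0\theta(x)=-Q(x)$. Since $\gamma<1$, the full step passes the Armijo test when $|x_0|$ is large, and $z=3/2$ replaces $x_0$.

The values of $432\,\alpha_0f_2$ at $1/12$, $3/2$ and $11/12$ are $121$, $63$ and $1$, and $f_1$ is increasing on $[0,\infty)$. Thus the search for $I=\{1\}$ inserts $\psi_1(z)=1/12$ and keeps $z$. The search for $I=\{2\}$ inserts $\psi_2(z)=11/12$ and deletes $z$. So $X^1=\{1/12,11/12\}$, and Theorem \ref{th:jos} and Proposition \ref{prop:fair} apply from iteration $1$ on.
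\end{proof}

\subsection{All rules of slope less than one half}

The proof of Theorem \ref{th:jos} relies on exact ties. We now give the two objectives slightly different curvatures. This spreads the gap lengths over finely spaced levels, so that the cutoff can fall anywhere inside a level. The resulting construction allows arbitrary tie-breaking and reaches every slope below $1/2$.

\begin{theorem}\label{th:all}
Let $\alpha_0>0$, $0\le p<1/2$ and $0<\eta<1/2$. There are $\mu_1,\mu_2\in\big((1-\eta)/\alpha_0,\,1/\alpha_0\big)$ for which problem \eqref{eq:quad} has the following property. For every threshold rule and for every rank rule of slope $p$, there is a starting set $X^0\subset(0,1)$ such that
\[
X^k\subset C\subset[0,\eta)\cup(1-\eta,1]\qquad\text{for all }k .
\]
For rank rules with unbounded $R$, we also have $X^k\to C$.
\end{theorem}
\begin{proof}
\emph{The instance.} For an integer $\nu\ge2$, let $\beta>1$ solve $\beta^{\nu+1}=\beta+1$. As $\nu\to\infty$, we have $\beta\to1$ and $\beta^{\nu-1}=(\beta+1)/\beta^2\to2$. Fix $\nu$ with $\beta^{\nu-1}>1+2p$. Take $0<\varepsilon\le\min\{\eta,1/8\}$, and choose the curvatures so that
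\[
\rho_1=\varepsilon^\nu,\qquad\rho_2=\varepsilon^{\nu+1}.
\]
Then $\rho_i<\eta$ and $g>1/2$, which gives the stated bounds on $\mu_i$ and $C$.

Give the letters $1$ and $2$ the weights $\nu$ and $\nu+1$. A word $w$ of total weight $i$ has $|J_w|=\varepsilon^i$ and $|G_w|=g\varepsilon^i$. In this proof, $L_j$ consists of $0$, $1$ and the endpoints of the gaps of weight less than $j$. Since $G_{iw}=\varphi_i(G_w)$, and the gap of the empty word has endpoints $\varphi_1(1)$ and $\varphi_2(0)$, we have
\begin{equation}\label{eq:parent}
L_{j+\nu}\subseteq\varphi_1(L_j)\cup\varphi_2(L_j).
\end{equation}

Let $A_j=|L_j|$. Sorting words by their first letter gives $A_j=A_{j-\nu}+A_{j-\nu-1}$ for $j\ge1$, with $A_j=2$ for $j\le0$. The companion matrix of this recurrence is primitive, because $\nu$ and $\nu+1$ are coprime. By the Perron--Frobenius theorem, $A_j/\beta^j$ has a positive limit. Hence there is $j_*$ such that
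\begin{equation}\label{eq:growth}
A_{j+\nu-1}\ge(1+2p)A_j+1\qquad\text{for all }j\ge j_* .
\end{equation}

\emph{The starting set.} Put $M_k=|X^k|-2$, and define the level of the cutoff by
\[
i_k=\begin{cases}
\min\{i\ge1\mid 5\varepsilon^i<\tau\}&\text{for a threshold rule},\\
\min\{i\ge1\mid A_i\ge R(M_k)+2\}&\text{for a rank rule}.
\end{cases}
\]
We take $X^0=y_D(L_D)$ for a large integer $D$. These markers are defined, because a gap of weight less than $D$ has depth less than $D$.

For a threshold rule, $i_k$ is constant and we take $D\ge i_0$. For a rank rule, $i_0\le D$ holds automatically, since $R(M_0)+2\le M_0+2=A_D$. In this case we take $D$ so large that the slope condition holds for all $M\ge M_0$. If $R$ is bounded, we also require it to be constant for $M\ge M_0$, so that $i_k$ is constant. If $R$ is unbounded, we require $i_0\ge j_*$, so that $i_k\ge j_*$ for all $k$.

\emph{The invariant.} We claim that, with $d=D+k$,
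\begin{equation}\label{eq:inv}
y_d(L_{i_k})\subseteq X^k\subseteq Y_{\le d}.
\end{equation}
This holds for $k=0$. Assume it for some $k$. Apply Lemma \ref{lem:width} to the words of weight less than $i_k$, with $\lambda=\varepsilon^{i_k}$. The extreme points lie in $J_1$ and $J_2$, so $2\omega\le c\le4\omega$ by Lemma \ref{lem:dyn}(b). A marker of a gap of weight $i<i_k$ therefore satisfies
\[
\varepsilon^i<2g\varepsilon^i<c<4(1+2\varepsilon)\varepsilon^i\le5\varepsilon^i ,
\]
while points outside $y_d(L_{i_k})$ have $c<4\varepsilon^{i_k}$. Since $5\varepsilon<1$, it follows that
\[
\{t\in X^k\mid c(t)>5\varepsilon^i\}=y_d(L_i),\qquad 0\le i\le i_k .
\]

In particular, exactly $A_i-2$ finite crowding distances exceed $5\varepsilon^i$. For a rank rule, the definition of $i_k$ then gives $5\varepsilon^{i_k}<\tau_k\le5\varepsilon^{i_k-1}$. For a threshold rule, $\tau$ satisfies the same lower bound, and also the upper bound unless $i_k=1$. The points of $y_d(L_0)$ are extreme and are always selected. In all cases we obtain
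\begin{equation}\label{eq:sandwich}
y_d(L_{i_k-1})\subseteq E^k\subseteq y_d(L_{i_k}).
\end{equation}
Lemma \ref{lem:step}, together with \eqref{eq:marker} and \eqref{eq:parent}, now yields
\[
y_{d+1}(L_{i_k+\nu-1})\subseteq X^{k+1}\subseteq Y_{\le d+1}.
\]

It remains to check that $i_{k+1}\le i_k+\nu-1$. This is clear when $i_k$ is constant. When $R$ is unbounded, the slope condition, \eqref{eq:sandwich} and \eqref{eq:growth} give
\[
R(M_{k+1})+2\le R(M_k)+2+2p|E^k|+1\le(1+2p)A_{i_k}+1\le A_{i_k+\nu-1},
\]
as required. Thus \eqref{eq:inv} holds for all $k$, and $X^k\subset C$.

By \eqref{eq:inv}, every point of $C$ is within $\varepsilon^{i_k}$ of $X^k$. Since $M_k\to\infty$, an unbounded $R$ gives $i_k\to\infty$, and hence $X^k\to C$.
\end{proof}

\begin{remark}\label{rem:half}
In both constructions, each point is selected at most once. No such construction can handle a fraction above $1/2$. Indeed, if no point is selected twice, the number of points of $X^k$ not selected before iteration $k$ is $|X^0|+\sum_{i<k}|E^i|=(|X^k|+|X^0|)/2$. Hence $\limsup_k|E^k|/|X^k|\le1/2$.
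\end{remark}

\section{Holes with short stepsizes}\label{sec:short}

The results of Section \ref{sec:cantor} need $s_1+s_2>1$, so one may hope to remove the problem by decreasing $\alpha_0$. For threshold rules this does not work. In the next construction some points do backtrack, but they are replaced before their steps become short enough to enter the hole.

\begin{theorem}\label{th:short}
For every $\delta\in(0,1)$ there is an open set $S\subset(0,1/2)$, with $\inf S=0$, that has the following property. For problem \eqref{eq:quad} with $s_1=s_2=s\in S$, there are a nonempty open interval $H\subset(0,1)$ and $\tau_0>0$ such that, for each threshold rule with $\tau\le\tau_0$, there is a nonempty open set of starting lists in $(0,1)^N$, for some $N$, from which no $X^k$ meets $H$. The same holds for the rank rule with $R(M)=\min\{4,M\}$.

If $\delta=1/2$, then $2/5\in S$, with $H=(5/13,2/5)$. This is JOS with $n=5$ and $\alpha_0=1$.
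\end{theorem}
\begin{proof}
\emph{The holes.} Write $\rho=1-s$. For an integer $h\ge1$, put
\[
a=\frac{\delta^h}{1+\rho\delta^h},\qquad b=\rho a,\qquad H=(a,s),\qquad H'=(b,\rho s).
\]
A \emph{move} is a triple $(e,i,j)$ with $i\in\{1,2\}$, where either $e\in\{a,b\}$ and $0\le j\le h+1$, or $e\in\{0,1,s,\rho s\}$ and $j=0$. Its \emph{target} is $\varphi_{i,j}(e)$. We call the following six moves \emph{returning}:
\[
\varphi_1(0)=0,\quad\varphi_2(1)=1,\quad\varphi_2(0)=s,\quad\varphi_1(s)=\rho s,\quad\varphi_1(a)=b,\quad\varphi_{2,h}(b)=a .
\]
All other targets lie in $(0,1)$. Let $S$ be the set of $s\in(0,1/2)$ such that, for some $h$:
\begin{itemize}
\item[(i)] $\rho s<a<s$;
\item[(ii)] no target of a non-returning move lies in $[b,\rho s]\cup[a,s]$;
\item[(iii)] distinct moves with $e\in\{a,b,1\}$ have distinct targets, except that $\varphi_{2,h+1}(b)$ may equal some $\varphi_{1,j}(a)$.
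\end{itemize}
These conditions are open in $s$. The moves with $e\in\{0,s,\rho s\}$ always have distinct targets, namely $0$, $s$, $\rho s$, $s+\rho s$, $\rho^2s$ and $s+\rho^2s$. For $\delta=1/2$, $s=2/5$ and $h=1$, conditions (i)--(iii) can be read from Table \ref{tab:targets}.

To see that $\inf S=0$, take any $h$ with $\delta^h<1/3$. As a function of $s$, the difference $s-a$ is negative at $0$ and positive at $\delta^h$. Let $s^*$ be its largest zero in $(0,\delta^h)$. At $s=s^*$, the two intervals in (ii) reduce to the points $b$ and $a$, and the non-returning targets are located as follows:
\begin{itemize}
\item $\varphi_{1,j}(b)$ and $\varphi_1(\rho s)$ are smaller than $b$;
\item $\varphi_{1,j}(a)$ for $j\ge1$, and $\varphi_{2,h+1}(b)$, are strictly between $b$ and $a$;
\item $\varphi_{2,j}(a)$, $\varphi_{2,j'}(b)$ for $j'<h$, $\varphi_2(s)$ and $\varphi_2(\rho s)$ are strictly between $a$ and $2s$;
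\item $\varphi_1(1)=\rho$ is larger than $2s$.
\end{itemize}
By continuity, (i) and (ii) hold for all $s$ slightly larger than $s^*$. For such $s$, condition (iii) can fail only if $\varphi_{2,j}(a)=\varphi_{2,j'}(b)$ with $j'<h$. Subtracting $a$ and using $1-a=(1-\delta^hs)(1-b)$, this equation becomes $\delta^j(1-\delta^hs)=\delta^{j'}-\delta^h$. It excludes only finitely many values of $s$. Hence $S$ meets $(0,\delta^h)$ for all large $h$.

\emph{The starting lists.} Fix $s\in S$ and a corresponding $h$. Let $\tau_0=2|H'|$ and $\tau\le\tau_0$; for the rank rule, set $\tau=\tau_0$. Choose a finite set $Z$ that contains no target, lies in the three intervals $[0,b]$, $[\rho s,a]$, $[s,1]$, and cuts them into pieces shorter than $\tau/8$. Choose $\varepsilon\in(0,1/4)$ so that different targets are more than $2\varepsilon$ apart, and all targets are more than $\varepsilon$ away from $Z$.

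For each of the six endpoints $e$ of these intervals, the \emph{guard} of $e$ is the list point of that interval closest to $e$. Its \emph{offset} is its distance from $e$. Let $X^0$ consist of $Z$ and six guards with arbitrary offsets in $(\rho\varepsilon,\varepsilon)$. All these requirements are preserved by small perturbations of $X^0$.

As long as the list avoids $H\cup H'$, the selected points are exactly the six guards. Indeed, two of them are extreme, and the other four have $c\ge2\omega>2|H'|\ge\tau$. Every other point has both neighbors in its own interval, so $c\le4\omega<\tau$.

\emph{The run.} Let $P=h+2$ and $\kappa=\rho(1-\delta^hs)$, and let $\varepsilon_a$ be the initial offset at $a$. We claim that the run follows this schedule, for $q=0,1,\ldots$:
\begin{itemize}
\item at iteration $k$, the guards of $0$, $1$, $s$ and $\rho s$ have offsets in $(\rho^{k+1}\varepsilon,\rho^k\varepsilon)$, and they are replaced through the first four returning moves;
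\item the guard of $a$ is $a-\kappa^q\varepsilon_a$ at iterations $qP,\ldots,(q+1)P-1$;
\item the guard of $b$ is $b-\rho\kappa^q\varepsilon_a$ at iterations $qP+1,\ldots,(q+1)P$;
\item when a guard $t$ is selected for the $(j+1)$-th time, it adds $\varphi_{1,j}(t)$ and $\varphi_{2,j}(t)$.
\end{itemize}
In this schedule, each added point corresponds to a move and is at positive distance less than $\varepsilon$ from its target. It lies to the left of the target if $e\in\{a,b,1\}$, and to the right otherwise.

We first check that the scheduled points are pairwise distinct. Points from the same move are images of different guards under an injective map. Points from different moves have different targets or lie on different sides, apart from the exceptional pair in (iii). For that pair, the distances from the common target are
\[
(1-\delta^js)\kappa^q\varepsilon_a\in[\rho\kappa^q\varepsilon_a,\kappa^q\varepsilon_a)
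\quad\text{and}\quad
(1-\delta^{h+1}s)\rho\kappa^{q'}\varepsilon_a\in(\kappa^{q'+1}\varepsilon_a,\rho\kappa^{q'}\varepsilon_a),
\]
and these intervals are disjoint for all $q,q'$. The scheduled points are also not in $X^0$, by the choice of $\varepsilon$ and because returning moves give offsets smaller than $\rho\varepsilon$.

Now suppose that the run has followed the schedule so far. By Lemma \ref{lem:dyn}(a) and the distinctness just proved, each guard adds the scheduled points, in any processing order. By (ii) and the choice of $\varepsilon$, non-returning moves neither enter $H\cup H'$ nor change a guard. The first four returning moves multiply offsets by $\rho$, and so they replace the corresponding guards. At iteration $qP$, the guard of $a$ is selected for the first time and adds the new guard $b-\rho\kappa^q\varepsilon_a$. This point is selected for the $(h+1)$-th time at iteration $(q+1)P-1$, when it adds the new guard
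\[
\varphi_{2,h}(b-\rho\kappa^q\varepsilon_a)=a-\kappa^{q+1}\varepsilon_a .
\]
The initial guard of $b$ is selected only once, so it makes no returning move. The schedule therefore holds by induction, and no point ever enters $H\cup H'$.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
$e$ & $\varphi_{1,j}(e)$ & $\varphi_{2,j}(e)$\\
\midrule
$a=5/13$ & $\mathbf{3/13},\ 4/13,\ 9/26$ & $41/65,\ 33/65,\ 29/65$\\
$b=3/13$ & $9/65,\ 12/65,\ 27/130$ & $7/13,\ \mathbf{5/13},\ 4/13$\\
$1$ & $3/5$ & $\mathbf{1}$\\
$0$ & $\mathbf{0}$ & $\mathbf{2/5}$\\
$s=2/5$ & $\mathbf{6/25}$ & $16/25$\\
$\rho s=6/25$ & $18/125$ & $68/125$\\
\bottomrule
\end{tabular}
\caption{Targets for JOS with $n=5$, $\alpha_0=1$, $\delta=1/2$ and $h=1$, listed by increasing $j$. Returning moves are in bold.}\label{tab:targets}
\end{table}

\begin{remark}
In Theorems \ref{th:jos}--\ref{th:short}, every list point is Pareto optimal, so the common descent step is never taken. The Front Descent framework of \cite{LMP} has the same exploration step on such lists. When it is combined with the rules of Definition \ref{def:rules}, the three theorems thus hold for all of its refinement directions and stationarity tolerances.
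\end{remark}

\section{Conclusions}\label{sec:concl}

We have shown that selection by crowding distance can bring back the holes that \texttt{IFSD} was designed to fill. This happens on two strongly convex quadratics, although the list grows forever and contains only Pareto optimal points. No fixed threshold, fixed number of points or fixed fraction below one half guarantees coverage from every starting set. On the same problems and starting sets, selecting each point infinitely often is enough.

These are worst-case results, and they do not contradict the experiments in \cite{LM}. The starting points in Theorems \ref{th:jos} and \ref{th:all} lie in a null set, the problem in Corollary \ref{cor:far} is tuned to $\alpha_0$, and Theorem \ref{th:short} does not cover fixed fractions. It remains open whether a top-$p$ rule spans the front of \eqref{eq:quad} from almost every Pareto optimal starting set. It is also open whether some fraction $p<1$ suffices from every such set; by Remark \ref{rem:half}, a counterexample with $p>1/2$ would have to select some points repeatedly.

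\begin{thebibliography}{99}

\bibitem{CLLS} G.~Cocchi, G.~Liuzzi, S.~Lucidi, and M.~Sciandrone. On the convergence of steepest descent methods for multiobjective optimization. \emph{Computational Optimization and Applications}, 77:1--27, 2020.

\bibitem{CGNS} E.~Covantes Osuna, W.~Gao, F.~Neumann, and D.~Sudholt. Design and analysis of diversity-based parent selection schemes for speeding up evolutionary multi-objective optimisation. arXiv:1805.01221, 2018.

\bibitem{Deb} K.~Deb, A.~Pratap, S.~Agarwal, and T.~Meyarivan. A fast and elitist multiobjective genetic algorithm: NSGA-II. \emph{IEEE Transactions on Evolutionary Computation}, 6(2):182--197, 2002.

\bibitem{FS} J.~Fliege and B.~F. Svaiter. Steepest descent methods for multicriteria optimization. \emph{Mathematical Methods of Operations Research}, 51:479--494, 2000.

\bibitem{Hut} J.~E. Hutchinson. Fractals and self similarity. \emph{Indiana University Mathematics Journal}, 30(5):713--747, 1981.

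\bibitem{JOS} Y.~Jin, M.~Olhofer, and B.~Sendhoff. Dynamic weighted aggregation for evolutionary multi-objective optimization: why does it work and how? In \emph{Proceedings of the Genetic and Evolutionary Computation Conference}, pages 1042--1049, 2001.

\bibitem{LM} M.~Lapucci and P.~Mansueto. Improved front steepest descent for multi-objective optimization. arXiv:2301.03310, 2023.

\bibitem{LMP} M.~Lapucci, P.~Mansueto, and D.~Pucci. Effective front-descent algorithms with convergence guarantees. \emph{SIAM Journal on Optimization}, 36(2):597--625, 2026.

\bibitem{LMS} M.~Lapucci, P.~Mansueto, and F.~Schoen. A memetic procedure for global multi-objective optimization. \emph{Mathematical Programming Computation}, doi:10.1007/s12532-022-00231-3, 2022.

\bibitem{Man} P.~Mansueto. A nonmonotone front descent method for bound-constrained multi-objective optimization. \emph{Computational Optimization and Applications}, doi:10.1007/s10589-026-00822-z, 2026. arXiv:2509.02409.

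\bibitem{ZDapprox} W.~Zheng and B.~Doerr. Approximation guarantees for the non-dominated sorting genetic algorithm II (NSGA-II). arXiv:2203.02693, 2022.

\bibitem{ZDmany} W.~Zheng and B.~Doerr. Runtime analysis for the NSGA-II: proving, quantifying, and explaining the inefficiency for many objectives. arXiv:2211.13084, 2022.

\end{thebibliography}

\end{document}
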